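# The smallest efficiency gain from independent errors in regression with given skewness and kurtosis

Claude

*Autonomous unpublished manuscript*

## Abstract

When regression errors are independent of the covariates, the efficient information is at least the information supplied by the first two conditional moments. This paper studies the smallest possible difference between the two, for errors with finite Fisher information, skewness $\gamma$ and finite kurtosis $\kappa$. First, I give explicit bounds and show that the smallest difference vanishes exactly on the ray $\gamma=0$, $\kappa\ge3$. Next, I find its leading term, including the constant, as a point with $\gamma\neq0$ approaches this ray, approaches the boundary $\kappa=1+\gamma^2$, or tends to infinity. If the kurtosis is only required to lie below a fixed number larger than 3, the smallest standardized difference is asymptotic to $(2/\pi)\exp\{-2/(3\gamma^2)-10/3\}$ as $\gamma\to0$. Finally, a working score chosen from skewness and kurtosis alone secures the guaranteed gain in its sandwich covariance, up to any prescribed tolerance.

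## 1 Introduction

Ordinary least squares (OLS) ignores the shape of the error distribution, and several methods recover part of the lost information. Wang and Leblanc (2008) studied second-order least squares, which exploits a constant conditional variance and improves on OLS for skewed errors. Kim and Ma (2012) derived the efficient score under restrictions on the first two conditional moments. Kim (2023) derived the efficient score under independence of errors and covariates, and showed that the resulting information is never smaller. Kim (2023) also recommended selecting an error model from the skewness–kurtosis graph of Cullen and Frey (1999). Kim (2026) applied this score to mediation analysis and expressed the gain over OLS through the Fisher information of the errors. These results leave open how much gain a given position on the graph guarantees.

The question amounts to minimizing Fisher information under four moment constraints. Jarrett (1984) obtained lower bounds on Fisher information by projecting the score onto polynomials. With four moments, that method returns the information of Kim and Ma (2012) and so certifies no gain. Huber (1964) connected least Fisher information with minimax estimation. Živojnović (1998) and Ernst (2017) studied minimum Fisher information under moment constraints, and Frieden et al. (1999) related such problems to a Schrödinger equation. I am not aware of an earlier determination of the distance between the four-moment minimum and the projection bound.

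The goal of this paper is to quantify that distance by matching lower bounds and examples. The proofs borrow from the theory of metastability. The exponentially small term is an escape rate of the type found by Kramers (1940), and the associated operator is, after rescaling, an example of Herbst and Simon (1978). The contribution here is the analysis under the moment constraints. In Section 2, I define the smallest gain and state the main results. In Section 3, I show how a working score secures it. Section 4 contains examples, and Section 5 discusses the scope of the results. All proofs are in the Supporting Information.

## 2 Semiparametric regression models

Consider the model
$$
Y=m(\mathbf X;\boldsymbol\beta)+\epsilon,\qquad E(\epsilon)=0,\qquad \operatorname{Var}(\epsilon)=v,
$$
where $\epsilon$ is independent of $\mathbf X$ and $\boldsymbol\theta=(\boldsymbol\beta^{\rm T},v)^{\rm T}$. The gradient $\mathbf m'=\partial m/\partial\boldsymbol\beta$ is assumed square integrable. Throughout, the standardized error $x=\epsilon/\sqrt v$ has an absolutely continuous density $f$ with
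$$
\psi=-f'/f,\qquad I(f)=E(\psi^2)<\infty,\qquad \gamma=E(x^3),\qquad \kappa=E(x^4)<\infty .
$$
The pair $(\gamma,\kappa)$ then lies in $\Omega=\{\kappa>1+\gamma^2\}$. I write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The symbol $\sim$ means that a ratio tends to one, and $\succeq$ denotes the nonnegative definite order.

### 2.1 Efficient scores and the gain from independence

Define
$$
t(x)=x^2-\gamma x-1,\quad \tau=E(t^2)=\kappa-1-\gamma^2,\quad q(x)=x-\frac{\gamma}{\tau}t(x),\quad K=E(q^2)=\frac{\kappa-1}{\tau}.
$$
The functions $1,x,t$ are orthogonal. Testing against each of them gives
$$
E(qp)=E(p')=E(\psi p)\quad\text{for every polynomial $p$ of degree at most two.}\tag{1}
$$
Thus $q$ is the projection of $\psi$ onto the quadratics, and
$$
I(f)-K=E\{(\psi-q)^2\}.\tag{2}
$$

For a function $\varphi$, put
$$
\mathbf S_\varphi=\begin{pmatrix}v^{-1/2}\left[\varphi(x)\{\mathbf m'-E(\mathbf m')\}+q(x)E(\mathbf m')\right]\\ t(x)/(v\tau)\end{pmatrix},
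\qquad
\mathbf C=\frac1v\begin{pmatrix}\operatorname{Cov}(\mathbf m')&\mathbf 0\\ \mathbf 0&0\end{pmatrix}.
$$
The efficient score of Kim (2023) is $\mathbf S_\psi$, and that of Kim and Ma (2012) reduces to $\mathbf S_q$. Their covariance matrices $\mathbf M_1$ and $\mathbf M_2$ satisfy
$$
\mathbf M_1-\mathbf M_2=\{I(f)-K\}\mathbf C .
$$
Kim (2023) concluded that $\mathbf M_1-\mathbf M_2\succeq\mathbf 0$.

Let $J(\gamma,\kappa)$ be the infimum of $I(f)$ over densities whose first four moments are $0,1,\gamma,\kappa$. Define the *smallest gain* by
$$
G(\gamma,\kappa)=J(\gamma,\kappa)-K.
$$
Then $\mathbf M_1-\mathbf M_2\succeq G\,\mathbf C$. If $\mathbf C\ne\mathbf 0$, no larger function of $(\gamma,\kappa)$ can replace $G$.

### 2.2 Bounds on the efficiency gain

**Proposition 1.** *The function $G$ is finite and continuous on $\Omega$ and even in $\gamma$. The function $J$ is convex, and it is nonincreasing in $\kappa$. Moreover, $G(\gamma,\kappa)=0$ if and only if $\gamma=0$ and $\kappa\ge3$.*

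See S1 of the Supporting Information for the proof.

**Theorem 1.** *For every $(\gamma,\kappa)\in\Omega$,*
$$
\frac{4(1-2\sqrt\tau)_+^2}{\tau}\le G\le\frac4\tau .\tag{3}
$$
*If $\gamma\neq0$ and $D=(K^2+4\gamma^2/\tau^2)^{1/2}$, then also*
$$
G\ge\frac D6\exp\left(-\frac{D^3\tau^2}{6\gamma^2}\right).\tag{4}
$$

The three inequalities are proved in S1–S3. By (3), for each fixed $\kappa>1$,
$$
\sup_\gamma\frac{J(\gamma,\kappa)}{K}=\frac{\kappa+3}{\kappa-1}.
$$
Hence a large kurtosis never guarantees a large relative gain.

The bound (4) is extremely small near the normal distribution, but the next theorem shows that it has the correct order along a curve. For $\mu>0$, let
$$
\Psi(d,\mu)=\min_{s\ge0}\left\{\frac{(d-s)^2}{6}+\mu s\right\}
=\begin{cases}d^2/6,& d\le3\mu,\\ \mu d-3\mu^2/2,& d>3\mu.\end{cases}
$$

**Theorem 2.** *There is an even function $\kappa_*(\gamma)=3+3\gamma^2+O(\gamma^4)$, defined near zero, such that the following hold along every sequence in $\Omega$ with $\gamma\ne0$.*

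*(a) If $\tau\to0$, then $G\sim4/\tau$.*

*(b) If $\kappa\to\infty$, then $G\sim4\gamma^4/(\kappa^2\tau)$.*

*(c) If $\gamma\to0$ and $\kappa\to\kappa_0\in[3,\infty)$, then*
$$
G\sim\frac2\pi\exp\left(-\frac{2}{3\gamma^2}-\frac{10}{3}\right)+\Psi\left(\kappa-\kappa_*(\gamma),\ \frac{4\gamma^4}{(\kappa-1)^4}\right).\tag{5}
$$

The proof, including the definition of $\kappa_*$, is in S4 and S5.

**Corollary 1.** *(a) For every neighborhood $U$ of $(0,3)$ there are constants $0<c_U<C_U<\infty$ such that, on $\Omega\setminus U$,*
$$
c_U\Gamma\le G\le C_U\Gamma,\qquad \Gamma=\frac1\tau\left\{\frac{\gamma^4}{(\kappa-1)^2}+(3-\kappa)_+^2\right\}.
$$
*(b) For every fixed $\bar\kappa>3$, as $\gamma\to0$,*
$$
\inf_{1+\gamma^2<\kappa\le\bar\kappa}G(\gamma,\kappa)\sim\frac2\pi\exp\left(-\frac{2}{3\gamma^2}-\frac{10}{3}\right).
$$

The corollary is proved in S5.

Theorem 2 also limits what algebraic inequalities can achieve. Suppose that a semialgebraic function is continuous and positive on $\{0<\gamma<\delta,\ |\kappa-3|\le\delta\}$. Its minimum over $\kappa$ is a positive semialgebraic function of $\gamma$, so it exceeds some power of $\gamma$ near zero. By (5) at $\kappa=\kappa_*$, such a function cannot be a lower bound for $G$.

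## 3 Estimation

The parametric method of Kim (2023) solves $\sum_i\mathbf S_\varphi(\mathbf X_i,Y_i;\boldsymbol\theta)=\mathbf 0$ with a working score $\varphi$. Assume that $m$ is twice differentiable in $\boldsymbol\beta$ and that differentiation under the expectation is valid. With $(\gamma,\kappa)$ held at its true value, let
$$
\mathbf A=-E(\partial\mathbf S_\varphi/\partial\boldsymbol\theta^{\rm T}),\qquad \mathbf B=E(\mathbf S_\varphi\mathbf S_\varphi^{\rm T}).
$$
The inverse of the sandwich covariance is $\mathbf A^{\rm T}\mathbf B^{-1}\mathbf A$. The following application of the minimax principle of Huber (1964) shows that $G$ is the best guarantee for a working score selected from the Cullen and Frey graph.

**Theorem 3.** *Let $\delta>0$ and $(\gamma,\kappa)\in\Omega$. The following hold whenever $\mathbf B$ is nonsingular.*

*(a) There is $\varphi=\varphi_{\gamma,\kappa}\in C_c^\infty(\mathbb R)$ such that, for every error density with skewness $\gamma$ and kurtosis $\kappa$,*
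$$
\mathbf A^{\rm T}\mathbf B^{-1}\mathbf A\succeq\mathbf M_2+(G-\delta)\mathbf C .
$$
*Near each point of $\Omega$, these scores can be taken to be combinations of finitely many fixed functions, with coefficients continuous in $(\gamma,\kappa)$.*

*(b) There is an error density with skewness $\gamma$ and kurtosis $\kappa$ such that, for every $\varphi\in C_c^\infty(\mathbb R)$,*
$$
\mathbf A^{\rm T}\mathbf B^{-1}\mathbf A\preceq\mathbf M_1\preceq\mathbf M_2+(G+\delta)\mathbf C .
$$

See S6 for the proof. In (a), skewness and kurtosis enter only through the coefficients of finitely many unbiased estimating functions. Under the usual conditions for estimating equations, substituting their sample values therefore leaves the sandwich covariance unchanged.

## 4 Examples

**Example 1. Logistic and $t$ errors.** Logistic errors, and $t$ errors with more than four degrees of freedom, lie on the ray where $G=0$. The logistic density itself has $I-K=\pi^2/9-1\approx0.097$. Its position on the graph guarantees none of this gain.

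**Example 2. Gamma and $\chi^2$ errors.** A standardized gamma density with shape $\alpha>2$ has $\gamma^2=4/\alpha$, $\kappa=3+6/\alpha$ and
$$
I-K=\frac{\alpha}{\alpha-2}-\frac{\alpha+3}{\alpha+1}=\frac{6}{(\alpha-2)(\alpha+1)}.
$$
Here $\kappa-\kappa_*\sim-6/\alpha$, so (5) gives $G\sim6/\alpha^2$ as $\alpha\to\infty$. Gamma errors are thus asymptotically least favorable at their own skewness and kurtosis.

**Example 3. Mixtures of two normal distributions.** The upper bound in (3) comes from mixtures with a common component variance. By Theorem 2(a), they are asymptotically least favorable as $\tau\to0$.

**Example 4. Errors with a cubic exponent.** The densities constructed in S4 for $\kappa=\kappa_*$ are essentially proportional to $\exp\{-y^2/2+y^3/(3L)\}$, cut off gradually near $y=L\approx2/\gamma$. At $\gamma=0.2$, the leading term in (5) is $(2/\pi)e^{-20}\approx1.3\times10^{-9}$. This is an asymptotic value and not a certified bound at $\gamma=0.2$. For comparison, the gamma density with the same skewness has $I-K\approx6.1\times10^{-4}$.

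## 5 Discussion

I have quantified how far the inequality $\mathbf M_1\succeq\mathbf M_2$ can be strengthened from skewness and kurtosis. Nonzero skewness always forces a gain. Near the normal distribution, its smallest value has three components. A deformation of the center of the density contributes a quadratic term, a small remote cluster contributes a linear term, and the cutoff of the cubic exponent contributes an exponentially small term.

The results do not give a closed form for $G$ at a general point of $\Omega$. They concern the worst density with given moments, and a kernel method may gain much more at a particular density. Theorem 3 compares asymptotic covariances and makes no finite-sample claim. Since some of the extremal densities contain a remote cluster, it would be of interest to determine the smallest gain under unimodality.

## Supporting Information

### S1 Proof of the upper bound in (3) and of Proposition 1

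Let $\gamma\neq0$. On $0<w<1$, the function $\gamma^2/w-2w^2$ decreases from $\infty$ to $\gamma^2-2$, so it equals $\kappa-3$ for some $w$. Take a two-point variable with mean zero, variance $w$ and third moment $\gamma$. Its fourth cumulant is $\gamma^2/w-2w^2$. Adding an independent $N(0,1-w)$ variable gives a density with moments $0,1,\gamma,\kappa$ and with $I\le1/(1-w)$. Since $\tau=(1-w)(\gamma^2/w+2+2w)$,
$$
\tau J\le\gamma^2/w+2+2w=\kappa-1+2w+2w^2\le\kappa+3 .
$$
This says that $G\le4/\tau$.

Fisher information is convex and invariant under reflection, so $J$ is convex and even in $\gamma$. In particular $J(0,\kappa)\le J(\gamma,\kappa)$, and letting $\gamma\to0$ extends the bound to $\gamma=0$. A finite convex function on the open convex set $\Omega$ is continuous. Also, $J$ is convex in $\kappa$ and bounded as $\kappa\to\infty$, so it is nonincreasing in $\kappa$.

For a distribution $F$, put
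$$
I(F)=\sup_{\varphi\in C_c^\infty}\int(2\varphi'-\varphi^2)\,dF .\tag{6}
$$
This is finite exactly when $F$ has an absolutely continuous density with finite Fisher information, and then it equals that information (Huber and Ronchetti, 2009, Theorem 4.2, after optimizing the scale of $\varphi$).

Let $\mathcal F(\gamma,\kappa)$ be the set of distributions with first three moments $0,1,\gamma$ and fourth moment at most $\kappa$. This set is convex and weakly compact, and (6) is weakly lower semicontinuous. By the monotonicity of $J$,
$$
J(\gamma,\kappa)=\min_{F\in\mathcal F(\gamma,\kappa)}I(F).\tag{7}
$$

Suppose that $G=0$, and let $f$ be a minimizer in (7), with kurtosis $\kappa'\le\kappa$. Then
$$
I(f)=K(\gamma,\kappa)\le K(\gamma,\kappa')\le I(f).
$$
By (2), $f'=-qf$ almost everywhere, with $q$ computed at $(\gamma,\kappa')$. Thus $f$ is proportional to $\exp(-\int q)$, which is integrable only if $\gamma=0$. In that case $f$ is standard normal, and $\kappa\ge\kappa'=3$. Conversely, $1=K\le J(0,\kappa)\le J(0,3)=1$ for $\kappa\ge3$. ∎

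### S2 Proof of the lower bound in (3)

Assume $\gamma\ge0$ and $\tau<1/4$. Choose $r\in(0,1]$ with $1/r-r=\gamma$, and put
$$
R=r+1/r,\qquad s=(x+r)/R,\qquad \chi=\min(1,s_+),\qquad \varphi=t\chi .
$$
Then $t=R^2s(s-1)$ and $E(Rs)=r$.

On $0<s<1$ we have $\varphi'=Rs+3t/R$, and elsewhere $\varphi'\ge Rs$. Since $E(t_-)=E|t|/2\le\sqrt\tau/2$,
$$
E(\varphi')\ge r-\frac{3\sqrt\tau}{2R}.
$$
The function $x\chi-s/r$ equals $|s|/r$, $t/R$ and $r(s-1)$ on $s<0$, $0\le s\le1$ and $s>1$, respectively. In all three cases $t(x\chi-s/r)\le t^2/R$. As $E(ts)=0$, this gives $E(x\varphi)\le\tau/R$.

Let $\ell=E(t^2\chi)/\tau\in[0,1]$. Integration by parts, $1/R\le r$ and $\tau\le\sqrt\tau/2$ yield
$$
E\{(\psi-q)\varphi\}=E(\varphi')-E(x\varphi)+\gamma\ell\ge(1-2\sqrt\tau)(r+\gamma\ell).
$$
By (1), the left side is unchanged when $\varphi$ is replaced by $\varphi-\ell t$. Since $r+\gamma\ell=r(1-\ell)+\ell/r$, the arithmetic–geometric mean inequality gives
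$$
E\{(\varphi-\ell t)^2\}\le\tau\ell(1-\ell)\le\tau(r+\gamma\ell)^2/4 .
$$
The Cauchy–Schwarz inequality and (2) now give $I(f)-K\ge4(1-2\sqrt\tau)^2/\tau$. ∎

### S3 Reduction to a cubic potential and proof of (4)

From now on $\gamma>0$. Put
$$
a=\frac\gamma\tau,\qquad x_0=-\frac{2a}{K+D},\qquad y=\sqrt D\,(x-x_0),\qquad L=\frac{D^{3/2}}a .
$$
Since $D\ge1$ and $D>2a$, we have $L>2$. The polynomial $q(x)=a+Kx-ax^2$ vanishes at $x_0$ with slope $D$. Hence $q(x)=\sqrt D\,q_L(y)$, where
$$
q_L(y)=y-\frac{y^2}{L}=Q'(y),\qquad Q(y)=\frac{y^2}2-\frac{y^3}{3L}.
$$
Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$, let $\mathcal H=\{u\in H^1(\mathbb R):y^2u\in L^2(\mathbb R)\}$, and define
$$
\mathcal E(u)=\int(2u'+q_Lu)^2=4\int w'^2e^{-Q},\qquad w=ue^{Q/2}.
$$
If $u$ is the square root of the density of $y$, then $u\in\mathcal H$ and (2) becomes
$$
I(f)-K=D\,\mathcal E(u).\tag{8}
$$

The potential satisfies $Q(L-y)=L^2/6-Q(y)$. Also, $Q(y)\ge y^2/6$ for $y\le L$, and $Q(y)\ge y^2/2$ for $y\le0$. For $s\ge0$,
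$$
Q(y+s)-Q(y)\ \begin{cases}\ge s^2/6,&0\le y\le L-s,\\ \le-s^2/2,&y\ge L.\end{cases}\tag{9}
$$
In the first case the difference is concave in $y$ and equals $Q(s)$ at both endpoints. The second case follows from $q_L(L+z)=-z-z^2/L$.

Define
$$
Z=\int_{-\infty}^Le^{-Q},\qquad W=\int_0^\infty e^Q=Ze^{L^2/6},\qquad w_0(y)=\frac1W\int_{y_+}^\infty e^Q,
$$
$$
N=\int w_0^2e^{-Q},\qquad u_0=N^{-1/2}w_0e^{-Q/2}.
$$
By (9),
$$
w_0(y)\le\sqrt{\pi/2}\;W^{-1}e^{Q(y)}\qquad(y\ge L).\tag{10}
$$
Direct differentiation gives
$$
2u_0'+q_Lu_0=-\frac{2e^{Q/2}}{W\sqrt N}\,1(y>0),\qquad \lambda:=\mathcal E(u_0)=\frac4{NW}.\tag{11}
$$
In particular, $u_0\in\mathcal H$ and $\|u_0\|=1$.

**Lemma 1.** *Write $u\in\mathcal H$ as $u=\alpha u_0+g$ with $g(0)=0$. Then*
$$
\mathcal E(u)=\alpha^2\lambda+\mathcal E(g),\qquad \|g\|^2\le5\,\mathcal E(g).
$$

*Proof.* Let $w=ge^{Q/2}$. Then $w(0)=0$, and $w(\infty)=0$ because $g$ is bounded. By (11), the cross term in $\mathcal E(u)$ is a multiple of $\int_0^\infty w'=0$.

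The inequality of Muckenhoupt (1972) states that, for $w(0)=0$ and $0<b\le\infty$,
$$
\int_0^bw^2e^{-Q}\le4B\int_0^bw'^2e^{-Q},\qquad B=\sup_{0<s<b}\int_s^be^{-Q}\int_0^se^Q .
$$
For $b=L$, (9) gives $B\le(\int_0^\infty e^{-s^2/6}ds)^2=3\pi/2<5$. For the reflected inequality on $(-\infty,0)$ we have $B\le1$, because for $s<0$
$$
\int_{-\infty}^se^{-Q}\le e^{-Q(s)}/|s|,\qquad \int_s^0e^Q\le|s|e^{Q(s)}.
$$
Finally, $q_L(L)=0$ and $q_L'\le-1$ on $[L,\infty)$, so
$$
\int_L^\infty(2g'+q_Lg)^2=\int_L^\infty\{4g'^2+(q_L^2-2q_L')g^2\}\ge2\int_L^\infty g^2 .
$$
Adding the three bounds proves the lemma. ∎

If $\|u\|=1$, then Lemma 1 and the Cauchy–Schwarz inequality give
$$
1\le(|\alpha|+\|g\|)^2\le(\lambda^{-1}+5)\,\mathcal E(u).
$$
By (10), $N\le Z+\pi/(2W)$. Also $Z\le\sqrt{\pi/2}+\sqrt{3\pi/2}<3.43$. Since $L>2$,
$$
\lambda^{-1}+5\le\frac{Z^2}4e^{L^2/6}+\frac\pi8+5\le6e^{L^2/6}.
$$
Together with (8), this proves (4). ∎

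### S4 The constrained minimum for large $L$

Let $H_j$ be the monic Hermite polynomials for the standard normal density, so that $H_4=(y^2-3)^2-6$. Write $Tp=q_Lp-p'$ and put
$$
P_0=1,\qquad P_j=TH_{j-1}=H_j-y^2H_{j-1}/L\quad(j=1,2,3),\qquad P_4=H_4 .
$$
For large $L$ these form a basis of the polynomials of degree at most four. By (1), the moment constraints on $x$ are therefore equivalent to
$$
\int u^2=1,\qquad\int P_ju^2=0\quad(j=1,2,3),\qquad\int H_4u^2=h,\tag{12}
$$
where
$$
h=D^2(\kappa-4x_0\gamma+6x_0^2+x_0^4)-6D(1+x_0^2)+3 .\tag{13}
$$
Define
$$
h_0=\frac1Z\int_{-\infty}^LH_4e^{-Q},\qquad \omega=h-h_0 .
$$

**Lemma 2.** *If $L\to\infty$, $\omega_-\to0$ and $\omega_+/L^4\to0$, then*
$$
G/D\sim(2/\pi)e^{-L^2/6}+\Psi(\omega,4/L^4).
$$

*Proof.* **Step 1: properties of $u_0$.** Below, $C$ denotes an absolute constant. For $y=L+z$ with $z\ge0$, (9) and (10) give
$$
w_0\le Ce^{-z^2/2},\qquad w_0^2e^{-Q}\le Ce^{-L^2/6-z^2/2}\le Ce^{-y^2/8}.
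$$
The bound $w_0^2e^{-Q}\le Ce^{-y^2/8}$ also holds for $y\le L$, and $w_0\to1$ pointwise. By dominated convergence, $Z$ and $N$ tend to $\sqrt{2\pi}$, so
$$
\lambda\sim(2/\pi)e^{-L^2/6}.
$$
Moreover, $u_0^2$ tends to the standard normal density under a fixed Gaussian envelope.

Integration by parts and (11) give
$$
\int P_ju_0^2=-\frac\lambda2\int_0^\infty H_{j-1}w_0=O(L^3\lambda)\qquad(j=1,2,3).\tag{14}
$$
On $[0,L]$, (9) gives $(1-w_0^2)e^{-Q}\le C/W$. Combined with the bound for $y>L$, this shows that
$$
\omega_0:=h-\int H_4u_0^2=\omega+O(L^5\lambda).
$$
The function $\sqrt{\Psi(\cdot,\mu)}$ is a minimum of functions with Lipschitz constant $6^{-1/2}$, and $L^5\lambda=o(\sqrt\lambda)$. It therefore suffices to show that the infimum of $\mathcal E(u)$ under (12) is asymptotic to
$$
\Lambda=\lambda+\Psi(\omega_0,4/L^4).
$$
The assumptions imply that $\Lambda\to0$.

**Step 2: lower bound.** Let $u\ge0$ satisfy (12). We may assume $\mathcal E(u)\le\Lambda$. Write $u=\alpha u_0+g$ as in Lemma 1, and put $\varepsilon=\mathcal E(g)$, which tends to zero. Since $\alpha\ge0$, we have $|\alpha-1|\le\|g\|\le\sqrt{5\varepsilon}$. Expanding $u^2$ and using $\int H_4u_0^2\to0$ gives
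$$
\omega_0=b+s+o(\sqrt\varepsilon),\qquad b=2\int H_4u_0g,\qquad s=\int(y^2-3)^2g^2\ge0 .\tag{15}
$$

I use the standard localization of semiclassical analysis (Simon, 1983). Choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and $|\chi_i'|\le C/L$, such that $\chi_1=1$ on $y\le L/4$ and $\chi_1=0$ on $y\ge L/2$. For $g_i=\chi_ig$,
$$
\mathcal E(g_1)+\mathcal E(g_2)=\varepsilon+4\int(\chi_1'^2+\chi_2'^2)g^2=\varepsilon+o(\varepsilon).\tag{16}
$$

To bound $b$, let $\tilde u=N^{-1/2}e^{-Q/2}1(y\le L/2)$. By dominated convergence,
$$
\|\chi_1\tilde u\,TH_3-H_4u_0\|\to0,\qquad \|H_3\tilde u\|^2\to6 .
$$
Integration by parts gives
$$
\int(2g_1'+q_Lg_1)H_3\tilde u=2\int g_1\tilde u\,TH_3=b+o(\sqrt\varepsilon).
$$
By the Cauchy–Schwarz inequality,
$$
b^2/6\le\mathcal E(g_1)+o(\varepsilon).\tag{17}
$$

To bound $s$, integrate the inequality
$$
(2g_i'+q_Lg_i)^2\ge2cq_Lg_i(2g_i'+q_Lg_i)-c^2q_L^2g_i^2
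$$
with $c=2-1/L$. In terms of $\rho=y/L$, the result is
$$
\mathcal E(g_i)\ge c\int\{L\rho^2(1-\rho)^2+4\rho-2\}g_i^2\,dy .
$$
For $\rho\le1/2$ the expression in braces is at least $(L-1)\rho^4-5$. Thus $\int\rho^4g_1^2=O(\varepsilon/L)$. For $\rho\ge1/4$ its ratio to $\rho^4$ is
$$
L(1-1/\rho)^2+(4\rho-2)/\rho^4 .
$$
The second term is bounded and continuous on this range and equals 2 at $\rho=1$. The ratio is therefore at least $2-o(1)$, uniformly. Since $s\le\int y^4g^2+9\|g\|^2$, it follows that
$$
4s/L^4\le\mathcal E(g_2)+o(\varepsilon).\tag{18}
$$

Relations (15)–(18) give $\Psi(\omega_0,4/L^4)\le\varepsilon+o(\varepsilon)$. Hence
$$
\mathcal E(u)=\alpha^2\lambda+\varepsilon\ge\{1-o(1)\}\Lambda .
$$

**Step 3: a matching density.** Now put $s=(\omega_0-12/L^4)_+$ and $b=\omega_0-s$. Then $b\to0$ and $\Lambda=\lambda+b^2/6+4s/L^4$. Let $\nu$ be the $N(L-5/L,1)$ density, and set
$$
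p=s\Big/\int H_4\nu=\{1+o(1)\}\,s/L^4\to0 .
$$
With $z=y-L$ we have $q_L=-z-z^2/L$, and so
$$
\int(T1)\nu=\frac4L+O(L^{-3}),\qquad\int(Tz)\nu=-2+O(L^{-2}),\qquad\int(Tz^2)\nu=O(L^{-1}).
$$
In $Ty^2=L^2T1+2LTz+Tz^2$, the contributions of order $L$ to the integral cancel. Consequently $\int P_j\nu=O(1)$ for $j=1,2,3$. Also,
$$
\mathcal E(\sqrt\nu)=\int\{2z+(5+z^2)/L\}^2\nu\to4 .
$$

Consider
$$
u^2=(1+\xi)u_0^2+p\nu,\qquad \xi=\zeta\sum_{k=0}^4c_kH_k .
$$
Here $\zeta$ is a smooth cutoff with $0\le\zeta\le1$ and $|\zeta'|\le1$, equal to one on $[-R,R]$ and supported in $[-R-2,R+2]$. Let $R\to\infty$ so slowly that $R^4(|b|+p+L^3\lambda)\to0$.

The constraints (12) form a linear system for $(c_k)$. Its matrix $(\int P_jH_k\zeta u_0^2)$ tends to $\operatorname{diag}(0!,\dots,4!)$. By (14), its first four right-hand sides are $O(p+L^3\lambda)$, and the last one is $b$. The system therefore has a solution with
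$$
c_k=\frac b{24}1(k=4)+o(|b|)+O(p+L^3\lambda).
$$
Thus $\sup|\xi|\to0$, and $u^2$ is a positive density satisfying (12) exactly. Since $H_4'^2$ has normal expectation 96,
$$
\|\xi'u_0\|^2=b^2/6+o(\Lambda).
$$

By (11),
$$
\mathcal E\big(u_0\sqrt{1+\xi}\big)=\int(1+\xi)(2u_0'+q_Lu_0)^2-\lambda\int_0^\infty\xi'w_0+\int\frac{\xi'^2u_0^2}{1+\xi}.
$$
After integration by parts, the middle term is at most $2\lambda\sup|\xi|$ in absolute value. The right side is therefore $\lambda+b^2/6+o(\Lambda)$. The functional $f\mapsto\mathcal E(\sqrt f)=\int(f'+q_Lf)^2/f$ is convex and homogeneous of degree one, hence subadditive. It follows that
$$
\mathcal E(u)\le\lambda+b^2/6+4p+o(\Lambda)=\{1+o(1)\}\Lambda .\qquad∎
$$

### S5 Proofs of Theorem 2 and Corollary 1

Part (a) of Theorem 2 follows from (3).

For (b), note that $a/K=\gamma/(\kappa-1)\to0$. Hence $D\sim K\ge1$, $x_0\to0$ and $|x_0\gamma|\le1$. By (13) and the definition of $L$,
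$$
L^2\sim K\kappa^2/\gamma^2\to\infty,\qquad\omega\sim K^2\kappa\to\infty,\qquad\omega/L^4\sim\gamma^4/\kappa^3\to0 .
$$
Lemma 2 gives $G\sim4D\omega/L^4\sim4K\gamma^4/\kappa^3\sim4\gamma^4/(\kappa^2\tau)$.

For (c), write $\eta=1/L$ and
$$
A_j(\eta)=\int_{-\infty}^{1/\eta}y^je^{-y^2/2+\eta y^3/3}\,dy .
$$
These functions extend continuously to $\eta=0$ and satisfy
$$
A_j'=A_{j+3}/3-\eta^{-j-2}e^{-1/(6\eta^2)}.
$$
By induction they are smooth up to $\eta=0$, and their Taylor coefficients are obtained by expanding the integrand. The normal expectation of $y^6H_4(y)/18$ is 20, so
$$
h_0=20\eta^2+O(\eta^4).
$$

It follows that $\omega$ is smooth in $(\gamma,\kappa)$ up to $\gamma=0$. Locally uniformly in $\kappa>1$,
$$
\omega=\kappa-3+O(\gamma^2),\qquad\partial\omega/\partial\kappa=1+O(\gamma).
$$
For small $\gamma$, define $\kappa_*(\gamma)$ as the unique root of $\omega=0$ in $[2,4]$, and extend it evenly. With $d=\kappa-\kappa_*(\gamma)$, we then have $\omega=\{1+O(\gamma)\}d$.

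When $\kappa=3+O(\gamma^2)$, direct expansion gives
$$
D=1+\gamma^2+O(\gamma^4),\qquad x_0=-\gamma/2+O(\gamma^3),\qquad\eta=\gamma/2+O(\gamma^3).
$$
Thus $h=\kappa-3+2\gamma^2+O(\gamma^4)$ and $h_0=5\gamma^2+O(\gamma^4)$. This proves that $\kappa_*=3+3\gamma^2+O(\gamma^4)$.

Along a sequence as in (c), $D\to1$, $L\sim(\kappa-1)/\gamma$, and Lemma 2 applies. Multiplying either argument of $\Psi$ by $1+o(1)$ multiplies its value by $1+o(1)$, as is seen by rescaling $s$ in its definition. This gives the second term of (5).

If $|d|\le\gamma^3$, then $\tau=2+2\gamma^2+O(\gamma^3)$ and
$$
\frac{L^2}6=\frac{D^3\tau^2}{6\gamma^2}=\frac{2}{3\gamma^2}+\frac{10}3+O(\gamma),
$$
which gives the first term. If $|d|>\gamma^3$, the second term is at least a constant multiple of $\gamma^7$. Both $e^{-L^2/6}$ and $e^{-2/(3\gamma^2)}$ are then negligible. This proves (5).

For Corollary 1(a), continuity allows us to assume $\gamma\ne0$. Every sequence in $\Omega\setminus U$ has a subsequence of one of four kinds.

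1. If $\kappa\to\infty$, then $G/\Gamma\to4$.
2. If $\kappa$ is bounded and $\tau\to0$, then $\tau G\to4$ and $1-o(1)\le\tau\Gamma\le5$. The lower bound comes from $(3-\kappa)^2$ when $\kappa\le2$, and from $\gamma^2/(\kappa-1)\to1$ otherwise.
3. If $(\gamma,\kappa)\to(0,\kappa_0)$ with $\kappa_0>3$, then $G/\Gamma\to4(\kappa_0-3)/(\kappa_0-1)$.
4. If the limit is a point of $\Omega$ off the ray, then $G/\Gamma$ has a finite positive limit by Proposition 1.

Hence $G/\Gamma$ is bounded away from zero and infinity.

For Corollary 1(b), the choice $\kappa=\kappa_*$ gives the upper bound. For the lower bound, take any sequence with $\gamma\to0$ and $\kappa\le\bar\kappa$, and pass to a subsequence with $\kappa\to\kappa_0$. If $\kappa_0\ge3$, apply (5). If $\kappa_0<3$, then $G$ stays bounded away from zero, by Proposition 1 when $\kappa_0>1$ and by (3) when $\kappa_0=1$. ∎

### S6 Proof of Theorem 3

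Let $\mathbf S_0$ be the estimating function with $\varphi=0$, and put $\mathbf M_0=E(\mathbf S_0\mathbf S_0^{\rm T})$. The identities
$$
E(q')=K,\qquad E(t')=E(qt)=-\gamma,\qquad E(xq')=-2\gamma/\tau,\qquad E(xt')=2
$$
show that $-E(\partial\mathbf S_0/\partial\boldsymbol\theta^{\rm T})=\mathbf M_0$. Because $\mathbf m'-E(\mathbf m')$ is centered and independent of $x$,
$$
\mathbf A=\mathbf M_0+E(\varphi')\mathbf C,\qquad\mathbf B=\mathbf M_0+E(\varphi^2)\mathbf C,\qquad\mathbf M_2=\mathbf M_0+K\mathbf C .
$$
Expanding $(\mathbf A-\mathbf B)\mathbf B^{-1}(\mathbf A-\mathbf B)\succeq\mathbf 0$ gives
$$
\mathbf A^{\rm T}\mathbf B^{-1}\mathbf A\succeq2\mathbf A-\mathbf B=\mathbf M_2+\{E(2\varphi'-\varphi^2)-K\}\mathbf C .\tag{19}
$$

The functional $\int(2\varphi'-\varphi^2)\,dF$ is affine and continuous in $F$ on the compact convex set $\mathcal F(\gamma,\kappa)$. It is concave in $\varphi$ and continuous in the $C^1$ norm. Under these conditions the theorem of Sion (1958) permits the interchange of minimum and supremum. By (6) and (7),
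$$
\sup_{\varphi\in C_c^\infty}\ \min_{F\in\mathcal F(\gamma,\kappa)}\int(2\varphi'-\varphi^2)\,dF=J(\gamma,\kappa).
$$
Choose $\varphi$ for which the minimum exceeds $J-\delta$. Then (19) gives the inequality in (a).

For this fixed $\varphi$, the minimum is lower semicontinuous in $(\gamma,\kappa)$. Indeed, when the moments converge, the minimizing distributions have a weak limit point in the limiting class. Since $J$ is continuous, the same $\varphi$ works in a neighborhood. Combine these local choices by a locally finite partition of unity on $\Omega$. Concavity in $\varphi$ preserves the inequality, which completes (a).

For (b), choose a density with $I(f)\le J+\delta$, so that $\mathbf M_1\preceq\mathbf M_2+(G+\delta)\mathbf C$. Since $E(\varphi')=E(\varphi\psi)$, we have $\mathbf A=E(\mathbf S_\varphi\mathbf S_\psi^{\rm T})$. The matrix Cauchy–Schwarz inequality then gives $\mathbf A^{\rm T}\mathbf B^{-1}\mathbf A\preceq\mathbf M_1$. ∎
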